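\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\def\F{\mathbb{F}}
\def\D{\mathcal{D}}
\def\U{\mathcal{U}}
\def\Ex{\mathcal{E}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Exponents of Mutual Information\\
for the Leakage of a Masked Secret at Fixed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform secret is encoded as a uniform word by a binary linear masking scheme of dual distance $K$. One sample of a degree-$\ell$ polynomial of this word is observed in Gaussian noise. We find the exact exponent of the worst-case mutual information when $K$ grows and the signal-to-noise ratio $s$ stays fixed. It is linear in $K$ for $\ell=1$, but only proportional to $(K/s)^{1/\ell}$ for $\ell\geq2$. In both cases it is explicit and depends on the code only through $K$.
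\end{abstract}

\section{Introduction}

Suppose that a device holds a uniformly distributed secret $X\in\F_2^k$ in masked form. It stores a uniform word $B\in\F_2^n$ such that $X=HB$, where $H$ is a binary matrix of rank $k\geq1$. Boolean masking, inner product masking and direct sum masking are all of this type. The row space $\D$ of $H$ is the dual of the code of masks, and its minimum weight $K$ is the \emph{dual distance} of the scheme. Any $K-1$ bits of $B$ are independent of $X$.

Write $V_i=(-1)^{B_i}$. When the bits are processed in parallel, the adversary measures
\begin{equation}\label{eq-model}
Y=Z+N,\qquad Z=f(V_1,\ldots,V_n),
\end{equation}
where $N\sim\mathcal N(0,\sigma_N^2)$ is independent of $B$ and $f$ is a real polynomial of degree at most $\ell$. Degree one is a Hamming weight with arbitrary weights. Higher degrees model couplings between wires, or a nonlinear response of the circuit. The designer does not know $f$, but can measure the signal-to-noise ratio $\sigma_Z^2/\sigma_N^2$, where $\sigma_Z^2=\Var(Z)$. The quantity to be controlled is therefore
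\begin{equation}
I_\ell(\D,s)=\sup\bigl\{I(X;Y):\ \deg f\leq\ell,\ \sigma_Z^2/\sigma_N^2\leq s\bigr\}.
\end{equation}

The limit of large noise is well understood. Let $d\geq K/\ell$ be the first order at which $\E(Z^d|X)$ depends on $X$. Carlet et al.~\cite{carlet} stated that $I(X;Y)=O(\sigma_N^{-2d})$. Rioul, Cheng and Guilley~\cite{rcg} used a cumulant expansion to obtain, for $3\leq d\leq6$,
\begin{equation}\label{eq-rcg}
I(X;Y)\sim\frac{\Var\bigl(\E(Z^d|X)\bigr)}{2\cdot d!\cdot(\sigma_N^2+\sigma_Z^2)^d}\qquad(\sigma_N\to\infty).
\end{equation}
In the present setting, \eqref{eq-rcg} holds for every $d$ by a theorem of Chen and Niles-Weed~\cite[Thm.~2.5]{cnw}. Such expansions underlie the selection of codes by dual distance and kissing number~\cite{cheng}.

A designer faces the opposite problem: the noise is given, and the order has to be chosen. How fast does the leakage decrease with $K$ when $s$ is fixed? Formula~\eqref{eq-rcg} suggests an exponential decrease in $K/\ell$, but it is not uniform in the order.

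Exponential bounds are known when each share leaks separately with its own noise~\cite{chari,pr,ms,beguinot}. For $\ell=1$ one can reduce to that case by splitting $N$ among the bits, but the resulting exponent is exponentially small in $s$ for large $s$. For $\ell\geq2$ there is no such splitting in general. Moment matching gives geometric bounds for sub-Gaussian signals (see e.g.~\cite{wv}), but ignores the linear structure of the code. For parallel implementations, the bounded moment model of Barthe et al.~\cite{barthe} controls the order $d$ rather than mutual information. Duc et al.~\cite{dfs} treat non-independent leakage heuristically. To our knowledge, the exponent of $I_\ell$ was not known for any $\ell$. We determine it for all $\ell$.\footnote{Logarithms are natural. The letters $c$ and $C$ denote positive constants which may change from line to line.}

\begin{theorem}\label{thm-main}
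Consider any scheme as above, with dual distance $K$.

(a) There are absolute constants $c,C$ such that for all $K\geq1$ and $s>0$,
\begin{equation}\label{eq-linear}
\frac{c\,e^{-K\Ex(s)}}{\sqrt{K(1+s)}}\;\leq\; I_1(\D,s)\;\leq\; C\bigl(K(1+s)\bigr)^{3/2}e^{-K\Ex(s)},
\qquad
\Ex(s)=\min_{0<\theta\leq\pi/2}\Bigl(\frac{\theta^2}{s}-\log\sin^2\theta\Bigr).
\end{equation}

(b) Fix $\ell\geq2$ and $s>0$. As $K\to\infty$, uniformly over all schemes of dual distance $K$,
\begin{equation}\label{eq-poly}
\log\frac1{I_\ell(\D,s)}\;\sim\;\gamma_\ell\Bigl(\frac Ks\Bigr)^{1/\ell},
\qquad
\gamma_\ell=\frac{\ell}{2(\ell-1)}\Bigl(\frac{\pi^2(\ell-1)\,(\ell-1)!}{2\ell}\Bigr)^{1/\ell}.
\end{equation}
In particular $\gamma_2=\pi/2$.
\end{theorem}

Thus a leakage of degree $\ell$ does not merely divide the order by $\ell$. At fixed noise, it takes its $\ell$th root. A fixed quadratic distortion of the standardized Hamming weight, however small, is enough to cause this (Theorem~\ref{thm-hw}). On the other hand, the length $n$, the size $k$ of the secret and the kissing number have no effect on the worst-case exponents.

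To prove Theorem~\ref{thm-main} we expand mutual information over the words of $\D$, instead of in powers of $1/\sigma_N$. For $\ell=1$ the sum is controlled by the probability of undetected error of $\D$ on a family of binary symmetric channels. We bound that probability by a variant of the Elias argument~\cite{mws}. For $\ell\geq2$ we first show that only a short list of words matters. We then reveal almost all bits to the adversary, so that $f$ becomes nearly linear in the remaining ones. The exponent results from a competition between the linear estimate and the large deviations of the gradient of $f$.

Section~\ref{sec-fourier} sets up the expansion. Sections~\ref{sec-linear} and~\ref{sec-poly} prove parts (a) and (b). Section~\ref{sec-num} compares the exponents with~\eqref{eq-rcg}, and Section~\ref{sec-concl} gives the conclusion.

\section{Fourier Expansion of Mutual Information}\label{sec-fourier}

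We normalize $\sigma_N=1$ and let $\phi$ be the standard normal density. Binary words are identified with subsets of $\{1,\ldots,n\}$, and $|u|$ is the weight of $u$. Put $\chi_u=\prod_{i\in u}V_i$ and $\widehat F(u)=\E(\chi_uF)$. A set of words is \emph{$m$-separated} if all its weights and pairwise Hamming distances are at least $m$. Thus $\D^*=\D\setminus\{0\}$ is $K$-separated. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

\subsection{Expansion over the Dual Code}

Let $p$ be the density of $Y$, and define
\begin{equation}
g_u(y)=\E\bigl(\chi_u\,\phi(y-Z)\bigr),\qquad
\rho_u=\int\frac{g_u^2}{p}=\E\bigl(\E(\chi_u|Y)^2\bigr)\leq1.
\end{equation}
By Plancherel's identity,
\begin{equation}\label{eq-planch}
\int g_u^2=\frac1{2\pi}\int\bigl|\E(\chi_ue^{\ii tZ})\bigr|^2e^{-t^2}\,dt.
\end{equation}
Revealing the bits outside a set $S$ can only increase $\rho_u$. Indeed, by Jensen's inequality,
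\begin{equation}\label{eq-reveal}
\rho_u\leq\E\,\rho_{u\cap S}(V_{S^c}),
\end{equation}
where $\rho_{u\cap S}(V_{S^c})$ is computed for the function of $V_S$ obtained by fixing $V_{S^c}$ in $f$.

\begin{lemma}\label{lem-mi}
We have $I(X;Y)\geq\rho_u/2$ for all $u\in\D^*$. If $\Var(Z)\leq s$, then for every $\U\subseteq\D^*$,
\begin{equation}\label{eq-mi}
I(X;Y)\leq\sum_{u\in\U}\rho_u+C(1+s)^{1/8}\Bigl(\sum_{u\in\D^*\setminus\U}\int g_u^2\Bigr)^{1/4}
\end{equation}
with an absolute constant $C$.
\end{lemma}
\begin{IEEEproof}
The $\chi_u$ with $u\in\D$ are the characters of $X$. The lower bound follows from data processing and Pinsker's inequality.

For the upper bound, use $D_{\mathrm{KL}}\leq\log(1+\chi^2)$ for the law of $X$ given $Y=y$. Parseval's identity gives
\[
I(X;Y)\leq\int p\log\Bigl(1+\sum_{u\in\D^*}\frac{g_u^2}{p^2}\Bigr).
\]
Let $G=\sum_{u\in\D^*\setminus\U}g_u^2$. Since $\log(1+x+x')\leq x+4x'^{1/4}$ for $x,x'\geq0$, it remains to bound
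$\int p^{1/2}G^{1/4}\leq(\int G)^{1/4}(\int p^{2/3})^{3/4}$.
With $w(y)=1+(y-\E Y)^2/(1+s)$, H\"older's inequality gives
$\int p^{2/3}\leq(\int pw)^{2/3}(\int w^{-2})^{1/3}\leq C(1+s)^{1/6}$.
\end{IEEEproof}

\subsection{Complex Frequencies}

The denominator $p$ in $\rho_u$ is handled by exponential tilting. Write $Z=Z_0+q$, where $Z_0=\sum_ia_iV_i$ and $q$ is any real function of $V$. For $\zeta=\tau+\ii t$ put
\[
\Pi(\tau)=\E e^{2\tau Z_0}=\prod_i\cosh(2\tau a_i),\qquad
\E_\tau(F)=\frac{\E(Fe^{2\tau Z_0})}{\Pi(\tau)},\qquad
y(\tau)=2\tau+\E_\tau Z_0.
\]
Under $\E_\tau$ the $V_i$ are still independent, so $Z_0$ has variance at most $\|a\|^2$. We have $y(0)=0$ and $2\leq y'(\tau)\leq2(1+\|a\|^2)$.

\begin{lemma}\label{lem-tilt}
For a set $\U$ of words, let
\[
\Psi(\zeta)=\frac{e^{-|\zeta|^2}}{\Pi(\tau)}\sum_{u\in\U}\bigl|\E(\chi_ue^{\zeta Z})\bigr|^2,
\qquad
\beta(\tau)=\E_\tau\bigl(e^{2\tau q}\,\phi(Z-\E_\tau Z_0)\bigr).
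\]
Then at $y=y(\tau)$,
\begin{equation}\label{eq-tilt}
\sum_{u\in\U}\frac{g_u(y)^2}{p(y)}\leq\frac1{\beta(\tau)}\Bigl(\int\sqrt{\Psi(\tau+\ii t)}\,dt\Bigr)^2.
\end{equation}
Moreover,
\begin{equation}\label{eq-bsc}
\bigl|\E(\chi_ue^{\zeta Z_0})\bigr|^2=\Pi(\tau)\,\mu_\zeta(u),
\end{equation}
where $\mu_\zeta$ is the law of a word with independent bits of means $\sin^2\theta_i$, and $0\leq\theta_i\leq\min(\pi/2,|\zeta a_i|)$.
\end{lemma}
\begin{IEEEproof}
Completing the square gives $p(y)=e^{2\tau^2-2\tau y}\,\Pi(\tau)\beta(\tau)$. By Fourier inversion,
\[
g_u(y)=\frac1{2\pi}\int\E(\chi_ue^{\zeta Z})\,e^{\zeta^2/2-\zeta y}\,dt,
\qquad
\bigl|e^{\zeta^2/2-\zeta y}\bigr|^2=e^{2\tau^2-2\tau y}e^{-|\zeta|^2}.
\]
Minkowski's inequality in $\ell^2(\U)$ yields~\eqref{eq-tilt}.

Next, $\E(\chi_ue^{\zeta Z_0})=\prod_{i\in u}\sinh(\zeta a_i)\prod_{i\notin u}\cosh(\zeta a_i)$, and $|\sinh\zeta a_i|^2+|\cosh\zeta a_i|^2=\cosh(2\tau a_i)$. This proves~\eqref{eq-bsc} with $\tan\theta_i=|\tanh\zeta a_i|$. The Taylor coefficients of $\tan$ are nonnegative, so $|\tanh x|\leq\tan|x|$ for complex $|x|<\pi/2$. Hence $\theta_i\leq|\zeta a_i|$.
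\end{IEEEproof}

\begin{remark}
The quantity $\mu_\zeta(\D^*)$ is the probability of undetected error of $\D$ on independent binary symmetric channels with crossover probabilities $\sin^2\theta_i$. The noise weights it by the factor $e^{-|\zeta|^2}$.
\end{remark}

\section{Exponent of Linear Leakage}\label{sec-linear}

All constants in this section are absolute. Let $\lambda(s)=e^{-\Ex(s)}=\max_\theta\sin^2\theta\,e^{-\theta^2/s}$. We shall use
\begin{equation}\label{eq-E}
\frac{\pi^2}{4(1+s)}\leq\Ex(s)\leq\min\Bigl\{\frac{\pi^2}{4s},\;1+\log\Bigl(1+\frac1s\Bigr)\Bigr\},
\qquad
\lambda(xs)\leq x\lambda(s)\quad(x\geq1).
\end{equation}
The lower bound follows from $-\log\sin^2\theta\geq(\pi/2-\theta)^2$. The upper bounds come from the choices $\theta=\pi/2$ and $\tan^2\theta=s$. The last inequality follows from $\sin\theta\leq\sqrt x\,\sin(\theta/\sqrt x)$ on $[0,\pi/2]$.

\subsection{Probability of Undetected Error}

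Recall the Johnson bound. Suppose $L\geq1$ binary words at pairwise distance at least $K$ satisfy $\|u-x\|^2\leq r<K/2$ for some real vector $x$. Then $L(L-1)K\leq\sum_{u,u'}\|u-u'\|^2\leq2L^2r$, so
\begin{equation}\label{eq-johnson}
L\leq K/(K-2r).
\end{equation}
The next lemma bounds a whole code, up to a constant, by the worst case of a single word of weight $K$.

\begin{lemma}\label{lem-code}
Let $\U$ be $K$-separated. Let $\mu$ be the law of independent bits of means $\sin^2\theta_i$, where $\theta_i\in[0,\pi/2]$. Then for every $s>0$,
\begin{equation}
\mu(\U)\leq C\,\lambda(s)^K\,e^{\sum_i\theta_i^2/s}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\lambda=\lambda(s)$ and $w(u)=\mu(u)e^{-\sum_i\theta_i^2/s}$. Each $u\in\U$ has $w(u)\leq\lambda^{|u|}\leq\lambda^K$.

Put $x_i=(1+1/s)\sin^2\theta_i\,e^{-\theta_i^2/s}$. Then
\[
x_i+\cos^2\theta_i\,e^{-\theta_i^2/s}=\Bigl(1+\frac{\sin^2\theta_i}{s}\Bigr)e^{-\theta_i^2/s}\leq1.
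\]
Let $\nu$ be the law of independent bits of means $x_i$. The last display and~\eqref{eq-E} give
$w(u)\leq(1+1/s)^{-K}\nu(u)\leq e^K\lambda^K\nu(u)$ on $\U$.
It therefore suffices to prove the following claim: \emph{for any product law $\nu$, a set of words at pairwise distance at least $K$ has mass at most $Ce^{-K}$ once at most $25$ words are deleted.}

Assume first that $\sum_ix_i(1-x_i)\leq2K$. Let $d_i(u)=(u_i-x_i)^2$ and $T_j(u)=\sum_{i>j}d_i(u)$. We have $1-x\leq e^{-2.4x^2}$ on $[0,1]$, as is seen by checking the critical points $x(1-x)=1/4.8$. Hence the suffix $(u_i)_{i>j}$ has probability at most $e^{-2.4T_j(u)}$.

Delete the words with $T_0\leq0.48K$; by~\eqref{eq-johnson} there are at most $25$. For every other word, $T_j$ descends through $[0.42K,0.48K]$ in steps $d_j\leq1$, so
\[
0.06K\leq\sum_jd_j(u)\,\mathbf 1\{0.42K-1\leq T_j(u)\leq0.48K\}.
\]
Multiply by $\nu(u)$ and sum over these words. For a given $j$ and prefix $(u_1,\ldots,u_j)$, at most $25$ words have a nonzero indicator, again by~\eqref{eq-johnson}. Each of their suffixes has probability at most $e^{2.4-K}$. Summing over prefixes, the remaining mass is at most
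\[
\frac{25\,e^{2.4-K}}{0.06K}\sum_jx_j(1-x_j)\leq Ce^{-K}.
\]

If $\sum_ix_i(1-x_i)>2K$, choose a set of coordinates on which this sum lies in $[K,2K]$, and condition on the other coordinates. The first case applies to each fiber. Every point of a fiber has conditional probability at most $\prod(1-x_i(1-x_i))\leq e^{-K}$, so no deletion is needed.
\end{IEEEproof}

\subsection{Mutual Information Bounds}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}(a)]
We may take $Z=Z_0$ with $\|a\|^2\leq s$. Write $\lambda=\lambda(s)$.

Suppose first that $|a_i|\leq1$ for all $i$. Let $v^2\leq s$ be the variance of $Z_0$ under $\E_\tau$. If $v\leq10$, Jensen's inequality gives $\beta(\tau)\geq\phi(10)$. If $v>10$, the Berry--Esseen theorem~\cite[\S5.2]{od} approximates the distribution function of $Z_0$ by a normal one within $2/v$. The event $|Z_0-\E_\tau Z_0|\leq10$ then has probability at least $(20\phi(1)-4)/v\geq0.8/v$. In both cases $\beta(\tau)\geq c/\sqrt{1+s}$.

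Let $\U$ be $K$-separated. Apply Lemma~\ref{lem-code} to $\mu_\zeta$, with $s(1+1/K)$ in place of $s$. Since $\sum_i\theta_i^2\leq s|\zeta|^2$, equations~\eqref{eq-bsc} and~\eqref{eq-E} give
$\Psi(\zeta)\leq C\lambda^Ke^{-|\zeta|^2/(K+1)}$.
Integrating~\eqref{eq-tilt} with $dy\leq2(1+s)\,d\tau$, we obtain
\begin{equation}\label{eq-sumrho}
\sum_{u\in\U}\rho_u\leq C\bigl(K(1+s)\bigr)^{3/2}\lambda^K.
\end{equation}

In general, the number $j$ of indices with $|a_i|>1$ is at most $s$, so $\lambda^{-j}\leq e^{\pi^2/4}$ by~\eqref{eq-E}. If $j<K$, reveal these bits. The punctured words of $\D^*$ are distinct and $(K-j)$-separated. The upper bound follows from~\eqref{eq-reveal}, \eqref{eq-sumrho} and Lemma~\ref{lem-mi} with $\U=\D^*$. If $j\geq K$, then $\lambda^K\geq e^{-\pi^2/4}$, and the capacity bound $I(X;Y)\leq\frac12\log(1+s)$ suffices.

For the lower bound, take $u\in\D$ of weight $K$ and $Z=\sqrt{s/K}\sum_{i\in u}V_i$. Since $p\leq1$, equation~\eqref{eq-planch} gives
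\[
\rho_u\geq\frac1{2\pi}\sqrt{\frac Ks}\int\bigl(\sin^2\theta\,e^{-\theta^2/s}\bigr)^K\,d\theta.
\]
Let $\theta_*$ attain $\lambda$. By concavity of the sine, the integrand is at least $\lambda^K/4$ on $[(1-\frac1{2K})\theta_*,\theta_*]$. Also $\theta_*^2\geq\lambda\geq s/(e(1+s))$. Hence $I(X;Y)\geq\rho_u/2\geq c\lambda^K/\sqrt{K(1+s)}$.
\end{IEEEproof}

\section{Exponent of Polynomial Leakage}\label{sec-poly}

In this section $\ell\geq2$ and $\kappa=K^{1/\ell}$. Constants may depend on the parameters declared fixed, but never on $K$, $n$, the code, or the choice of $f$ within the stated class. We use hypercontractivity~\cite[Thm.~9.21]{od}: a polynomial $F$ of degree at most $\ell$ satisfies $\|F\|_r\leq r^{\ell/2}\|F\|_2$ for $r\geq2$. For a set $S$ of coordinates, let $\xi_S=\sum_{w\cap S\neq\emptyset}\widehat f(w)\chi_w$, so that $f-\xi_S$ does not depend on $V_S$.

\subsection{Reduction to a Short List}

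We first bound a Fourier tail by random restriction, following the idea of Linial, Mansour and Nisan~\cite{lmn}.

\begin{lemma}\label{lem-tail}
Let $f$ have degree at most $\ell$ and variance at most $v$. For real $t$, integer $j\geq1$ and $D\geq\ell j$,
\begin{equation}
\sum_{|u|\geq D}\bigl|\E(\chi_ue^{\ii tf})\bigr|^2\leq4\Bigl(\frac{C_\ell\,t^2v\,j^{\ell-1}}{D}\Bigr)^j,
\qquad C_\ell=4e^2\ell^22^\ell.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put each coordinate in $S$ independently with probability $\delta=\ell j/D$. Call $S$ good if $\|\xi_S\|_2^2\leq4\delta\ell v$. By Markov's inequality this has probability at least $3/4$. If $|u|\geq D$, then $|u\cap S|\geq\ell j$ with probability at least $1/2$, because a binomial median is at least the integer part of the mean~\cite{kb}. So the sum is at most four times the maximum, over good $S$, of the Fourier weight of $e^{\ii tf}$ on $\{u:|u\cap S|\geq\ell j\}$.

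The function $e^{\ii t(f-\xi_S)}\sum_{r<j}(\ii t\xi_S)^r/r!$ has no weight on that set. It differs from $e^{\ii tf}$ by at most $|t\xi_S|^j/j!$. The weight is thus at most $\bigl(t^2(2j)^\ell\,4\delta\ell v\bigr)^j/j!^2$, and $j!\geq(j/e)^j$ concludes.
\end{IEEEproof}

\begin{remark}\label{rem-finite}
This already gives a bound valid for all $K$, $s$ and $\ell\geq2$, with an absolute constant:
\[
I_\ell(\D,s)\leq C(1+s)^{1/8}\exp\Bigl(-\frac1{144}\Bigl(\frac K{1+s}\Bigr)^{1/\ell}\Bigr).
\]
Indeed, take $j=\lfloor(K/(1+s))^{1/\ell}/36\rfloor$. Since $eC_\ell\leq36^\ell$, the tail at $D=K$ is at most $4e^{-j}$ for $t^2\leq j$, and it is always at most $1$. Now use~\eqref{eq-planch} and Lemma~\ref{lem-mi} with $\U=\emptyset$.
\end{remark}

Revealing most bits may destroy the minimum distance of a large code, but not that of a small set of words. The next lemma reduces the problem to such a set. Its orthogonality step is modeled on the Knill--Laflamme conditions for quantum codes~\cite{kl}.

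\begin{lemma}[Short List]\label{lem-list}
Fix $\ell$, $s$ and $M\geq1$. There is a constant $A$ with the following property. For large $K$ and every $f$ of degree at most $\ell$ and variance at most $s$, some $\U\subseteq\D^*$ satisfies
\[
|\U|\leq e^{A\kappa}\qquad\text{and}\qquad\sum_{u\in\D^*\setminus\U}\int g_u^2\leq e^{-M\kappa}.
\]
\end{lemma}
\begin{IEEEproof}
We may assume $\E f=0$. Let $\eta=e^{-M\kappa}$, $t^2\leq2M\kappa$ and $F=e^{\ii tf}$. Apply Lemma~\ref{lem-tail} with $D=K/2$ and $j=\lceil2M\kappa\rceil$. It provides $v=v(\ell,M)>0$ such that, whenever $\|\xi_S\|_2^2\leq v$,
\begin{equation}\label{eq-Q}
\|e^{\ii t\xi_S}-Q\|_2\leq2\eta\quad\text{for some polynomial $Q$ of degree less than $K/2$.}
\end{equation}

The influences $\sum_{w\ni i}\widehat f(w)^2$ of the coordinates add up to at most $\ell s$. Discard the at most $2\ell s/v$ coordinates of influence above $v/2$. Split the others greedily into $J\leq1+2\ell s/v$ blocks, each of total influence at most $v$. Then~\eqref{eq-Q} holds for each block $S$.

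Call a pattern $w\subseteq S$ \emph{heavy} if $\sum_{u:\,u\cap S=w}|\widehat F(u)|^2>\eta^2$, the sum being over all words $u$. Otherwise call it \emph{light}. By Parseval's identity each block has at most $\eta^{-2}$ heavy patterns. Let $\E_S$ denote averaging over $V_S$ only. If $u\cap S$ is light, then
\[
\|\E_S(\chi_ue^{\ii t\xi_S})\|_2=\|\E_S(\chi_uF)\|_2\leq\eta,
\qquad\text{hence}\qquad
\|\E_S(\chi_uQ)\|_2\leq3\eta.
\]
The Fourier support of $\E_S(\chi_uQ)$ lies at distance less than $K/2$ from $u$. These functions are therefore orthogonal for distinct $u\in\D^*$. Let $h$ be a linear combination, with $\|h\|_2=1$, of the $\chi_u$ such that $u\in\D^*$ and $u\cap S$ is light. Then
\[
|\E(hF)|\leq\E\bigl|\E_S(he^{\ii t\xi_S})\bigr|\leq2\eta+\|\E_S(hQ)\|_2\leq5\eta.
\]
By duality, $F$ has Fourier weight at most $25\eta^2$ on these words.

List the words of $\D^*$ whose patterns are heavy in every block. Fewer than $K$ coordinates were discarded, so a codeword is determined by its patterns. The list thus has at most $\eta^{-2J}$ words, and the rest of $\D^*$ carries weight at most $25J\eta^2$.

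Let $\U$ be the union of these lists as $t$ runs over a grid of step $\eta$ in $\{t^2\leq2M\kappa\}$. Then $|\U|\leq\eta^{-2J-2}$ for large $K$. Since $\|e^{\ii tf}-e^{\ii t'f}\|_2\leq\sqrt s\,|t-t'|$, the weight on $\D^*\setminus\U$ is $O(\eta^2)$ for all $t^2\leq2M\kappa$. The other values of $t$ contribute $O(\eta^2)$ to the sum of~\eqref{eq-planch}. The total is at most $\eta$ for large $K$.
\end{IEEEproof}

\subsection{Nearly Linear Leakage}

\begin{lemma}\label{lem-near}
Fix $\ell$ and $\bar s$. Let $Z=\sum_ia_iV_i+q$, where $\|a\|^2\leq\bar s$, $\deg q\leq\ell$ and $\|q\|_m\leq m^{1/8}$. If $\U$ is $m$-separated, then uniformly as $m\to\infty$,
\begin{equation}\label{eq-near}
\sum_{u\in\U}\rho_u\leq e^{o(m)}\Bigl[\exp\Bigl(-\frac{\pi^2m}{4(1+\|a\|^2)}\Bigr)+|\U|\,e^{-m/8}\Bigr].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Assume $\U\neq\emptyset$. Let $\tilde q=q\,\mathbf 1\{|q|\leq m^{1/4}\}$, so that $\Pr(q\neq\tilde q)\leq m^{-m/8}$. We have $\rho_u=\max_{|\psi|\leq1}\E\bigl(2\chi_u\psi(Y)-\psi(Y)^2\bigr)$ over real functions $\psi$. Replacing $q$ by $\tilde q$ therefore changes each $\rho_u$ by at most $4m^{-m/8}$. From now on $Z=Z_0+\tilde q$.

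The variable $Z_0+N$ is sub-Gaussian with variance parameter $1+\bar s$. Since $g_u^2/p\leq p$, the region $|y|>2\sqrt{(1+\bar s)m}$ contributes at most $e^{-m}$ to each $\rho_u$. On the remaining interval we use~\eqref{eq-tilt}, with $\tau=O(\sqrt m)$. By Jensen's inequality,
\[
\beta(\tau)\geq\phi(0)\exp\bigl(-2|\tau|m^{1/4}-\bar s-m^{1/2}\bigr)=e^{-o(m)}.
\]
By Parseval's identity, $\Psi(\zeta)\leq e^{o(m)-t^2}$. The range $|t|>\sqrt m$ thus contributes at most $e^{-m+o(m)}$ to~\eqref{eq-tilt}. It now suffices to bound $\Psi(\zeta)$ by the right side of~\eqref{eq-near} when $\zeta=O(\sqrt m)$.

Let $x=|\zeta|m^{1/4}=O(m^{3/4})$, $r=\lceil m/\sqrt{\log m}\,\rceil$ and $Q=\sum_{j<r}(\zeta q)^j/j!$. The degree of $Q$ is at most $d=\ell r=o(m)$. Since $4r\leq m$ for large $m$, we have $\|Q\|_4\leq e^x$. Treating the events $q=\tilde q$ and $q\neq\tilde q$ separately,
\[
\|e^{\zeta\tilde q}-Q\|_2\leq e^x(ex/r)^r+(1+e^x)\,m^{-m/32}\leq e^{-m}
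\]
for large $m$. Let $\mathcal B_u$ be the Hamming ball of radius $d$ around $u$. Expanding $Q$ in characters, the Cauchy--Schwarz inequality and~\eqref{eq-bsc} give
$|\E(\chi_uQe^{\zeta Z_0})|^2\leq\|Q\|_2^2\,\Pi(\tau)\,\mu_\zeta(\mathcal B_u)$. Hence
\[
\Psi(\zeta)\leq e^{o(m)}e^{-|\zeta|^2}\sum_{u\in\U}\mu_\zeta(\mathcal B_u)+2|\U|e^{-2m}.
\]

By~\eqref{eq-johnson}, at most two words of $\U$ have $\sum_i(u_i-\sin^2\theta_i)^2\leq m/4$. Fix $m$ elements of such a word $u$. Every word of $\mathcal B_u$ contains at least $m-d$ of them. By a union bound and~\eqref{eq-E}, with $\lambda(0)=0$,
\[
e^{-|\zeta|^2}\mu_\zeta(\mathcal B_u)\leq\binom md\lambda(\|a\|^2)^{m-d}\leq e^{o(m)}\exp\Bigl(-\frac{\pi^2m}{4(1+\|a\|^2)}\Bigr).
\]
For any other $u\in\U$, the distance from $u$ to a $\mu_\zeta$-random word is a sum of independent bits. Its mean is $\sum_i|u_i-\sin^2\theta_i|>m/4$. Chernoff's bound gives $\mu_\zeta(\mathcal B_u)\leq e^{d-(1-1/e)m/4}\leq e^{o(m)-m/8}$.
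\end{IEEEproof}

\subsection{Mutual Information Upper Bound}

We need sharp large deviations for polynomials. Major~\cite[Thm.~2]{major} proved that a real homogeneous multilinear polynomial $h(V)$ of degree $d\geq1$ satisfies
$\E h^{2j}\leq(2dj-1)!!\,(\E h^2/d!)^j$ for all integers $j\geq1$.
The same bound holds for $\|h\|$ when $h$ is vector-valued. Indeed, expanding $\E\|h\|^{2j}$ shows that replacing each coefficient by its norm does not decrease it, and leaves $\E\|h\|^2$ unchanged. Markov's inequality with $j=\lfloor x/d\rfloor$ then gives
\begin{equation}\label{eq-major}
\Pr\Bigl(\|h\|^2>\frac{(2x)^d}{d!}\,\E\|h\|^2\Bigr)\leq2e^{d-x}\qquad(x>0).
\end{equation}
Also, for $s_\ell>0$, an elementary minimization gives
\begin{equation}\label{eq-gamma}
\min_{b>0}\Bigl(b+\frac{\pi^2}{4\alpha b^{\ell-1}}\Bigr)=\gamma_\ell\,s_\ell^{-1/\ell},
\qquad\text{where}\quad\alpha=\frac{\ell\,2^{\ell-1}s_\ell}{(\ell-1)!}.
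\end{equation}
The next proof simplifies $f$ by a random restriction; see~\cite{km} for a related use of restrictions in Gaussian space.

\begin{theorem}\label{thm-upper}
Fix $\ell\geq2$ and $s,s_\ell>0$. Let $f$ have degree at most $\ell$ and variance at most $s$, with $\sum_{|w|=\ell}\widehat f(w)^2\leq s_\ell$. Then, uniformly in $f$ and in the scheme, as $K\to\infty$,
\[
I(X;Y)\leq\exp\bigl(-(\gamma_\ell-o(1))\,(K/s_\ell)^{1/\ell}\bigr).
\]
\end{theorem}
\begin{IEEEproof}
Fix $M\geq1$ and $0<\eps<1/2$, and take $A$ and $\U$ from Lemma~\ref{lem-list}. Fix $L$ so large that
\begin{equation}\label{eq-L}
\eps^2L\geq5A,\qquad(1-\eps)L\geq8(A+M),\qquad\alpha\eps^\ell L\geq1.
\end{equation}
Let $\delta=L\kappa/K=L\kappa^{1-\ell}$ and $m=\lceil(1-\eps)L\kappa\rceil$.

\emph{Choice of the hidden bits.} For a set $S$, sort the monomials of $f$ according to whether they meet $S$ in zero, one, or more coordinates:
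\[
f=f_0(V_{S^c})+\sum_{i\in S}a_i(V_{S^c})\,V_i+q(V).
\]
The vector $a=(a_i)_{i\in S}$ is a polynomial of degree at most $\ell-1$. Let $a^{\mathrm{top}}$ be its homogeneous part of degree $\ell-1$.

Put each coordinate in $S$ independently with probability $\delta$. The averages over $S$ of $\E\|a^{\mathrm{top}}\|^2$, $\E\|a\|^2$ and $\E q^2$ are at most $\delta\ell s_\ell$, $\delta\ell s$ and $\delta^2\ell^2s$. By Markov's inequality, with probability at least $\eps/(1+\eps)-2\eps/5>0$,
\begin{equation}\label{eq-S}
\E\|a^{\mathrm{top}}\|^2\leq(1+\eps)\delta\ell s_\ell,\qquad
\E\|a\|^2\leq\frac{5\delta\ell s}{\eps},\qquad
\E q^2\leq\frac{5\delta^2\ell^2s}{\eps}.
\end{equation}
By Chernoff's bound, the words $u\cap S$ with $u\in\U$ are distinct and $m$-separated, except with probability at most $(|\U|+1)^2e^{-\eps^2L\kappa/2}=o(1)$. Fix a set $S$ with this property and~\eqref{eq-S}, and reveal $V_{S^c}$.

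\emph{Size of the nonlinear part.} By hypercontractivity, $\|q\|_m=O(m^{\ell/2}\delta)=O(\kappa^{1-\ell/2})=O(1)$. So the $L^m$ norm of $q$ given $V_{S^c}$ exceeds $m^{1/8}$ with probability at most $(Cm^{-1/8})^m$. This is below $e^{-(A+M)\kappa}$ for large $K$.

\emph{Size of the linear part.} Fix $b>0$ and apply~\eqref{eq-major} with $x=b\kappa$ to each nonconstant homogeneous part of $a$. Outside an event of probability $Ce^{-b\kappa}$, we get $\|a^{\mathrm{top}}\|^2\leq(1+\eps)L\alpha b^{\ell-1}$, while the other parts have squared norm $O(\delta\kappa^{\ell-2})=o(1)$. Thus, for large $K$,
\begin{equation}\label{eq-ld}
\Pr\bigl(\|a\|^2>\Theta(b)\bigr)\leq Ce^{-b\kappa},\qquad\Theta(b)=(1+2\eps)L\alpha b^{\ell-1}.
\end{equation}

\emph{Averaging.} Fix a multiple $b_*\geq A+M$ of $\eps$, and sum~\eqref{eq-reveal} over $\U$. Since $\rho_u\leq1$, the values of $V_{S^c}$ for which $q$ is too large or $\|a\|^2>\Theta(b_*)$ contribute $O(e^{-M\kappa})$. For the other values apply Lemma~\ref{lem-near} with $\bar s=\Theta(b_*)$; the constant $f_0$ plays no role. By~\eqref{eq-L}, the second term of~\eqref{eq-near} is at most $e^{-M\kappa+o(\kappa)}$.

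For the first term, cut the range of $\|a\|^2$ at the points $\Theta(b)$, $b=\eps,2\eps,\ldots,b_*$. The piece ending at $\Theta(b)$ has probability at most $Ce^{-(b-\eps)\kappa}$ by~\eqref{eq-ld}. On it, $1+\|a\|^2\leq(1+3\eps)L\alpha b^{\ell-1}$ by~\eqref{eq-L}. Its contribution is therefore at most
\[
\exp\Bigl(-\kappa\Bigl[b-\eps+\frac{1-\eps}{1+3\eps}\cdot\frac{\pi^2}{4\alpha b^{\ell-1}}-o(1)\Bigr]\Bigr).
\]
The number of pieces is fixed. By~\eqref{eq-gamma} and Lemmas~\ref{lem-mi} and~\ref{lem-list},
\[
\frac1\kappa\log\frac1{I(X;Y)}\geq\min\Bigl\{\frac M4,\;\frac{1-\eps}{1+3\eps}\,\gamma_\ell\,s_\ell^{-1/\ell}-\eps\Bigr\}-o(1).
\]
Since $M$ and $\eps$ are arbitrary, the theorem follows.
\end{IEEEproof}

\subsection{Distorted Hamming Weight}

It is well known that the parity of a noiseless Hamming weight reveals a Boolean-masked bit (see e.g.~\cite{mmms}). A nonlinear response spreads the extreme values of the weight apart, so that their parity survives the noise better. This attains the bound of Theorem~\ref{thm-upper}.

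\begin{theorem}\label{thm-hw}
Fix a real polynomial $R(x)=r_\ell x^\ell+r_{\ell-1}x^{\ell-1}+\cdots$ of degree $\ell\geq2$, with $r_{\ell-1}\neq0$ if $\ell$ is even. Let $u\in\D$ have weight $K$, and let $Z=R(T)$ with $T=K^{-1/2}\sum_{i\in u}V_i$. Then, uniformly in the scheme, as $K\to\infty$,
\[
\log\frac1{I(X;Y)}\sim\gamma_\ell\Bigl(\frac K{\ell!\,r_\ell^2}\Bigr)^{1/\ell}.
\]
\end{theorem}
\begin{IEEEproof}
The variance of $Z$ is bounded. Its part of degree $\ell$ has variance $r_\ell^2\,\ell!^2\binom K\ell K^{-\ell}\leq s_\ell$, where we set $s_\ell=\ell!\,r_\ell^2$. So Theorem~\ref{thm-upper} gives the upper bound on $I(X;Y)$. By Lemma~\ref{lem-mi} it remains to bound $\rho_u$ from below. Changing the signs of $Z$ and $V$ does not affect $\rho_u$. We may thus assume $r_\ell>0$, and $r_{\ell-1}>0$ if $\ell$ is even.

The variable $T$ takes $K+1$ values spaced $2/\sqrt K$ apart, and $\chi_u$ alternates in sign along them. Let $P(x)=\Pr(T=x)$. Let $b$ attain the minimum in~\eqref{eq-gamma}, and choose a value $z>0$ of $T$ with $z^2\sim2b\kappa$. Put $t=\pi\sqrt K/(2R'(z))$. By Stirling's formula and the definition of $\alpha$,
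\begin{equation}\label{eq-zt}
P(z)=e^{-(b+o(1))\kappa},\qquad t^2\sim\frac{\pi^2\kappa}{4\alpha b^{\ell-1}}.
\end{equation}
Fix $0<\eps<1$ and define
\[
\omega(x)=\frac{P(x)}{P(z)}\,e^{-\eps(R(x)-R(z))^2/2}.
\]
We claim that $\omega=O(1)$ everywhere, and that $\omega=o(1/K)$ outside the window $|x-z|\leq z^{1-\ell}\log z$.

Since $P$ is symmetric and log-concave, $P(x)\leq P(z)e^{-z'(|x|-z)}$, where $z'=\frac{\sqrt K}2\log\frac{P(z)}{P(z+2/\sqrt K)}\sim z$. Let $\eta=r_{\ell-1}/(\ell r_\ell)$ for even $\ell$, and $\eta=1$ for odd $\ell$. If $x<-z-\eta$, then $\omega(x)\leq e^{-\eta z'}=o(1/K)$. For the other $x$, and large $z$,
\begin{equation}\label{eq-gap}
|R(x)-R(z)|\geq c\,z^{\ell-1}\Delta(x),\qquad
\Delta(x)=\begin{cases}|x-z|,&x\geq0,\\ 1+z+\eta-|x|,&-z-\eta\leq x<0.\end{cases}
\end{equation}
For $x\geq0$ this holds because the divided difference of $R$ is at least $\frac12r_\ell\max(x,z)^{\ell-1}$. For $x<0$ and odd $\ell$, it holds because $R(x)$ is bounded above. For $x<0$ and even $\ell$, use the same divided difference bound between $x$ and $-z-\eta$, together with $R(z)-R(-z-\eta)\sim r_{\ell-1}z^{\ell-1}$.

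Writing $w=z^{\ell-1}\Delta(x)$, we obtain $\omega(x)\leq e^{2w-cw^2}$ from~\eqref{eq-gap}. Outside the window $w\geq\log z$, and $K=O(z^{2\ell})$. This proves the claim.

Inside the window, at $x=z+2j/\sqrt K$, Taylor's formula and $t=O(z)$ give
\[
t\bigl(R(x)-R(z)\bigr)=\pi j+O(z^{1-\ell}\log^2z)=\pi j+o(1).
\]
This phase cancels the alternating sign of $\chi_u$. Now take the test function
\[
\psi(y)=\exp\Bigl(\frac{\ii ty-\eps y^2/2}{1-\eps}\Bigr),
\qquad\text{for which}\qquad
\E\psi(x+N)=\sqrt{1-\eps}\;e^{-\frac{t^2}{2(1-\eps)}}\,e^{\ii tx-\eps x^2/2}.
\]
In $\E\bigl(\chi_u\psi(Y-R(z))\bigr)$, the terms in the window have the same phase up to $o(1)$, and $\omega(z)=1$. The other terms are negligible by the claim. Therefore
\[
\bigl|\E\bigl(\chi_u\psi(Y-R(z))\bigr)\bigr|\geq c\,P(z)\,e^{-\frac{t^2}{2(1-\eps)}}.
\]
Since $|\psi|^2\leq|\psi|$, we also have $\E|\psi(Y-R(z))|^2\leq P(z)\sum_x\omega(x)\leq CKP(z)$. The Cauchy--Schwarz inequality yields
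$\rho_u\geq cK^{-1}P(z)\,e^{-t^2/(1-\eps)}$.
We conclude by~\eqref{eq-zt} and~\eqref{eq-gamma}, since $\eps$ is arbitrary.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}(b)]
The upper bound on $I_\ell$ is Theorem~\ref{thm-upper} with $s_\ell=s$. For the lower bound, let $H_j$ be the monic Hermite polynomials, choose $r>0$ with $\ell!\,r^2<s$, and take $R=r(H_\ell+\eps H_{\ell-1})$. The moments of $T$ tend to those of a standard normal variable, so $\Var R(T)\to r^2(\ell!+\eps^2(\ell-1)!)$. This limit is below $s$ for small $\eps>0$. Apply Theorem~\ref{thm-hw} and let $\ell!\,r^2$ increase to $s$.
\end{IEEEproof}

\begin{remark}
The same exponents govern the number of traces. With fresh masks and noise, $j$ traces carry at most $jI(X;Y)$ nats about $X$. Conversely, our extremal leakages depend only on the bits of one word $u$ of minimum weight. The density of $Y$ given $X$ is then $p+\chi_ug_u$. The Bhattacharyya coefficient of these two densities is $\int\sqrt{p^2-g_u^2}\leq1-\rho_u/2$. Hence $O(1/\rho_u)$ traces recover the secret bit $\chi_u$ with probability $0.9$.
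\end{remark}

\section{Numerical Illustration}\label{sec-num}

Consider one secret bit split into $K$ Boolean shares, with Hamming weight leakage $Z=\sqrt s\,T$. By the proof of Theorem~\ref{thm-main}(a), its exponent is $\Ex(s)$. Here $\Var\bigl(\E(Z^K|X)\bigr)=K!^2(s/K)^K$. Using~\eqref{eq-rcg} at fixed $s$ would therefore predict the exponent $1+\log(1+1/s)$.

Table~\ref{tab} evaluates both expressions. The minimum in~\eqref{eq-linear} is attained where $\theta\tan\theta=s$. The two agree as $s\to0$, but the extrapolation always overestimates security. At $s=10$, each additional order asymptotically divides the leakage by about $1.25$, where~\eqref{eq-rcg} suggests a factor of about $3$.

\begin{table}[h!]
\centering
\caption{Exponent per unit of order under linear leakage (nats).}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$s$ & $0.01$ & $0.1$ & $1$ & $10$ & $100$\\\hline
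exact: $\Ex(s)$ & $5.61$ & $3.34$ & $1.29$ & $0.224$ & $0.0244$\\
extrapolated: $1+\log(1+1/s)$ & $5.62$ & $3.40$ & $1.69$ & $1.10$ & $1.01$\\\hline
\end{tabular}
\end{table}

Now let the same implementation leak $Z=T+\eps T^2$, with $\eps\neq0$ and $\sigma_N$ fixed. All moments of order below $K/2$ remain balanced. Nevertheless, Theorem~\ref{thm-hw} gives
\[
\log\frac1{I(X;Y)}\sim\frac{\pi\sigma_N}{2|\eps|}\sqrt{\frac K2}\qquad(K\to\infty).
\]
The decrease is no longer exponential in the number of shares. For higher degrees, the constants in~\eqref{eq-poly} are $\gamma_3\approx1.41$ and $\gamma_4\approx1.45$.

\section{Conclusion}\label{sec-concl}

We determined how the worst-case leakage of a linear masking scheme decreases with its dual distance at a fixed signal-to-noise ratio. To guarantee $I(X;Y)\leq e^{-x}$ for large $x$, the required dual distance is asymptotically $x/\Ex(s)$ under linear leakage, and $s\,(x/\gamma_\ell)^\ell$ under leakage of degree $\ell\geq2$.

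These results concern one sample per trace, Gaussian noise, and a uniformly distributed masked word. The constants in~\eqref{eq-linear} and Remark~\ref{rem-finite} were not optimized, and we give no rate of convergence in~\eqref{eq-poly}. Redundant encodings and complete masked circuits are not covered.

\end{document}
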